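# Hawk–Dove games on nearly symmetric dynamic community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Govaert, Zino and Tegling proved that the replicator equation on a dynamic community network converges to the evolutionarily stable state of a Hawk–Dove game if the interaction matrix is symmetric. We determine how far this hypothesis can be relaxed. Let reciprocal interaction weights differ by a factor of at most $1+\delta$, and consider the worst long-run distance from the stable state over all Hawk–Dove games, networks, migration flows and interior initial states. With two communities this distance is zero for every $\delta$. With three communities and $0<\delta\le 1/10$, it equals $2^{-1/\delta}$ up to a factor of $32$. With four or more it equals $1$ for every $\delta>0$: under sufficiently weak selection, periodic migration and one slightly asymmetric link make almost the whole population switch actions back and forth forever.

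## I. Introduction

An interior evolutionarily stable state of a matrix game attracts all interior solutions of the replicator equation [3], [4]. This part of the evolutionary folk theorem concerns a well-mixed population, and it is natural to ask which population structures preserve it.

Como, Fagnani and Zino [2] proved global convergence of imitation dynamics for potential games on undirected connected networks of fixed communities. They also discussed counterexamples on networks that violate these assumptions. Govaert, Zino and Tegling [1] allowed individuals to migrate. They showed that, for two actions and a symmetric interaction matrix $W$, an interior evolutionarily stable state remains globally attracting whatever the migration [1, Theorem 2].

Both convergence theorems use exact symmetry, and [1] leaves its role as an open direction. Since interaction strengths are never known exactly, one would like a small asymmetry to cause at most a small error. We show that whether this is true depends on the number $N$ of communities.

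Let $E_N(\delta)$ be the worst long-run distance of the population state from the evolutionarily stable state. The worst case is taken over Hawk–Dove games, flows, interior initial states and matrices with $W_{hk}\le(1+\delta)W_{kh}$. The theorem of [1] says that $E_N(0)=0$. We prove

$$
\begin{aligned}
&E_2(\delta)=0 &&\text{for all }\delta\ge0,\\
&\tfrac1{32}\,2^{-1/\delta}\le E_3(\delta)\le 32\cdot2^{-1/\delta} &&\text{for }0<\delta\le\tfrac1{10},\\
&E_N(\delta)=1 &&\text{for }N\ge4,\ \delta>0 .
\end{aligned}
$$

An asymmetry of one percent thus causes an error of at most $2^{-95}$ with three communities, while with four it can produce swings across nearly the whole simplex.

With three communities, convergence can fail in every Hawk–Dove game. The displayed lower bounds use weak selection, that is, a large constant added to all payoffs. Our examples have smooth, positive, periodic migration rates, and some of their communities become very small during each period. Changing densities are essential: if they are constant, convergence holds for all $\delta\le2^{-N-1}$.

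The bound for three communities uses a weighted sum of sorted values as a Lyapunov function. Hendrickx and Tsitsiklis [5] used this idea for cut-balanced consensus; see [6] for related estimates on averaging systems. Those results involve no payoff feedback, and they need uniform bounds on the coupling coefficients or their ratios, which migration destroys. We therefore attach weights to population quantiles, as in Yaari's rank-dependent mean [7].

Section II recalls the model. Section III proves the convergence results and the upper bound. Section IV constructs the matching examples, and Section V concludes.

*Notation:* Differential equations and inequalities hold for almost every time. We write $v_+=\max\{v,0\}$. We use the fact that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they coincide.

## II. Model

### A. Population game

There are two actions, and $y\in[0,1]$ is the fraction of the population playing action 1. A *Hawk–Dove game* has rewards

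$$
r_1(y)=ay+b(1-y),\qquad r_2(y)=cy+d(1-y),\qquad 0<a<c,\quad 0<d<b. \tag{1}
$$

Its evolutionarily stable state is $\hat y=(b-d)/(c-a+b-d)$. The difference $\Delta=r_1-r_2$ is a positive multiple of $\hat y-y$. Adding a constant to $a,b,c,d$ changes neither $\hat y$ nor $\Delta$.

### B. Community network

The communities are $\mathcal H=\{1,\dots,N\}$. The system state $x$ lists the fractions $x_{ih}\ge0$ of the population that play $i$ and live in $h$; these sum to one. Community $h$ has density $\eta_h=x_{1h}+x_{2h}$ and, if it is nonempty, *share* $p_h=x_{1h}/\eta_h$. Hence $y=\sum_h\eta_hp_h$.

**Assumption 1.** The interaction matrix $W$ is constant, non-negative and irreducible, with positive diagonal.

We call $W$ *$\delta$-symmetric* if $W_{hk}\le KW_{kh}$ for all $h,k$. Throughout, $K=1+\delta$.

### C. Evolutionary dynamics

As in [1], [2], selection is described by

$$
f_{ih}(x)=\eta_h\sum_kx_{ik}W_{hk}r_i(y)-x_{ih}\sum_{j,k}x_{jk}W_{hk}r_j(y). \tag{2}
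$$

Writing $f_h=f_{1h}=-f_{2h}$, we have

$$
\begin{aligned}
f_h&=\sum_k\eta_hW_{hk}\eta_k\big[(1-p_h)p_kr_1-p_h(1-p_k)r_2\big]\\
&=\sum_kF_{hk}(p_k-p_h)+\Delta\sigma_h ,
\end{aligned} \tag{3}
$$

where $F_{hk}=r_2\eta_hW_{hk}\eta_k$ and $\sigma_h=\eta_h(1-p_h)\sum_kW_{hk}\eta_kp_k$. Put $\sigma=\sum_h\sigma_h$.

### D. Dynamic flow process

Individuals move from $h$ to $k$ at a rate $q_{hk}(t)$ that does not depend on their action:

$$
\dot x_{ih}=\sum_k\big(q_{kh}x_{ik}-q_{hk}x_{ih}\big)+f_{ih}(x). \tag{4}
$$

In [1], $q_{hk}=\lambda_{hk}\phi_{hk}$, where the environmental function $\phi$ may depend on the state or on an exogenous variable. Evaluating it along a solution gives the form (4).

**Assumption 2.** The rates are non-negative, measurable and locally bounded, and all entries of $x(0)$ are positive.

All entries of $x(t)$ then stay positive, and

$$
\dot y=\sum_hf_h,\qquad \dot p_h=\sum_kq_{kh}\frac{\eta_k}{\eta_h}(p_k-p_h)+\frac{f_h}{\eta_h}. \tag{5}
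$$

In particular, $\dot y$ is continuous and bounded.

If $y\ge\hat y$ from some time on, then (3) and (5) show that $\max_hp_h<1$ is non-increasing from that time on. Since $W$ has positive diagonal, there is then a constant $c_0>0$ such that, from that time on,

$$
\sigma_h\ge c_0(\eta_hp_h)^2,\qquad \sigma\ge c_0\hat y^2/N. \tag{6}
$$

Exchanging the names of the actions maps the model to itself. We use this to transfer statements from $y\ge\hat y$ to $y\le\hat y$.

**Definition 1.** $E_N(\delta)$ is the supremum of $\limsup_{t\to\infty}|y(t)-\hat y|$ over all Hawk–Dove games and all solutions of (4) with $N$ communities and $\delta$-symmetric $W$, under Assumptions 1–2.

## III. Results

In this section the game is a Hawk–Dove game and Assumptions 1–2 hold.

### A. Two communities

With two communities, symmetry can be dropped altogether.

**Theorem 1.** If $N=2$, then $y$, $p_1$ and $p_2$ converge to $\hat y$ for every $W$ and every flow. Hence $E_2(\delta)=0$ for all $\delta$.

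*Proof.* Label the communities so that $\beta=W_{21}-W_{12}\ge0$, and write $p=p_1$. Since $\eta_2(p-p_2)=p-y$, equation (5) becomes

$$
\dot y=\beta r_2\eta_1(p-y)+\Delta\sigma,\qquad \dot p=W_{11}\eta_1p(1-p)\Delta+Z, \tag{7}
$$

where

$$
Z=q_{21}\frac{\eta_2}{\eta_1}(p_2-p)+W_{12}\eta_2\big[(1-p)p_2r_1-p(1-p_2)r_2\big].
$$

Let $o(v)=v/(1-v)$. With $o=o(y)$, the quantity $o(y)r_1/r_2=o\,(ao+b)/(co+d)$ is increasing in $y$ and equals $o(\hat y)$ at $\hat y$. Given the sign of $\Delta$, it lies between $o(y)$ and $o(\hat y)$.

If $p\ge\max\{y,\hat y\}$, then $p_2\le y$, so $o(p_2)r_1/r_2\le o(p)$ and $Z\le0$. Likewise, $Z\ge0$ if $p\le\min\{y,\hat y\}$. Define the non-negative functions

$$
U(y)=-\int_{\hat y}^y\frac{\Delta(v)}{r_2(v)}\,dv,\qquad H(p)=\frac{\beta}{W_{11}}\int_{\hat y}^p\frac{v-\hat y}{v(1-v)}\,dv .
$$

In both of the cases just described, $H'(p)Z\le0$, and (7) gives

$$
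\frac d{dt}\big[U(y)+H(p)\big]=\beta\eta_1\Delta\cdot(y-\hat y)-\frac{\sigma\Delta^2}{r_2}+H'(p)Z\le-\frac{\sigma\Delta^2}{r_2}. \tag{8}
$$

On an interval where $y\ge\hat y$, put $p^*=\max\{p,y\}$. Then

$$
\frac d{dt}\big[U(y)+H(p^*)\big]\le-\frac{\sigma\Delta^2}{r_2}. \tag{9}
$$

Indeed, this is (8) where $p\ge y$, and it follows from $\dot y\le\Delta\sigma\le0$ where $p<y$. On an interval where $y\le\hat y$, the same argument proves (9) with $p^*=\min\{p,y\}$.

If $y\ge\hat y$ eventually, then (6) and (9) make $\Delta^2$ integrable. Since $\dot y$ is bounded, $y\to\hat y$. Exchanging the actions covers the case in which $y\le\hat y$ eventually.

Suppose instead that $y-\hat y$ changes sign at arbitrarily large times. Then $\beta>0$ by (7). At a zero of $y-\hat y$ we have $p\ne\hat y$, since otherwise $p_1=p_2=\hat y$ from then on. By (7), $\dot y$ has the sign of $p-\hat y$ at such a zero. The zeros therefore form a sequence $t_1<t_2<\cdots$ tending to infinity, with a sign change at each. Let $y_n$ be the value of $y$ farthest from $\hat y$ on $[t_n,t_{n+1}]$.

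The signs of $p-\hat y$ at $t_n$ and $t_{n+1}$ are opposite. Let $s$ be the last time between them at which $p=\hat y$. On $[s,t_{n+1}]$, the values $p$ and $y$ lie on opposite sides of $\hat y$. Thus (8) applies and gives $H(p(t_{n+1}))\le U(y(s))\le U(y_n)$. Applying (9) on $[t_{n+1},t_{n+2}]$ now yields

$$
U(y_{n+1})+H(y_{n+1})\le H(p(t_{n+1}))\le U(y_n).
$$

Hence $\sum_nH(y_n)<\infty$, so $y_n\to\hat y$ and $y\to\hat y$.

Finally, by (5), $p_1-p_2$ solves a scalar linear equation with decay rate at least $r_2\min\{W_{12},W_{21}\}$ and input $O(|\Delta|)$. It therefore tends to zero. ∎

### B. A rank-weighted mean

For more communities we need a quantity that migration cannot increase. At each time, rank the communities by decreasing share, breaking ties arbitrarily. Write $h\succ k$ if $h$ precedes $k$. In this order, divide $(0,1)$ into consecutive intervals $I_h$ of lengths $\eta_h$.

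For a non-increasing integrable function $\omega$ on $(0,1)$, let $\omega_h$ be its average over $I_h$, and set

$$
J_\omega=\sum_h\omega_h\eta_h(p_h-\hat y).
$$

**Lemma 1.** $J_\omega$ is locally Lipschitz in time, $J_\omega\ge(y-\hat y)\int_0^1\omega$, and

$$
\dot J_\omega\le\sum_h\omega_hf_h=\Delta\sum_h\omega_h\sigma_h-\sum_{h\succ k}(p_h-p_k)(F_{hk}\omega_h-F_{kh}\omega_k). \tag{10}
$$

*Proof.* Let $\chi_h\ge0$ be functions on $(0,1)$ with $\sum_h\chi_h=1$ and $\int\chi_h=\eta_h$. If $S\subseteq\mathcal H$ has total density $v$, then $\int\omega\sum_{h\in S}\chi_h\le\int_0^v\omega$, with equality for $S=\mathcal H$. Summation by parts along the ranking gives

$$
\sum_h(p_h-\hat y)\int\omega\chi_h\le J_\omega. \tag{11}
$$

The choice $\chi_h\equiv\eta_h$ gives the lower bound on $J_\omega$. Inequality (11) also shows that $J_\omega$ is the maximum of its defining expression over all $N!$ orders. Each of these expressions is locally Lipschitz because the densities are positive.

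Put $z_h=\eta_h(p_h-\hat y)$, and let $\Pi$ be the row-stochastic transition matrix of the migration from time $t-\tau$ to time $t$. By (4),

$$
\eta(t)=\Pi^\top\eta(t-\tau),\qquad z(t)=\Pi^\top z(t-\tau)+\tau f(t)+o(\tau).
$$

Apply (11) at time $t-\tau$ with $\chi_h=\eta_h(t-\tau)\Pi_{hk}/\eta_k(t)$ on $I_k(t)$. This gives

$$
J_\omega(t-\tau)\ge\sum_k\omega_k(t)\big(\Pi^\top z(t-\tau)\big)_k=J_\omega(t)-\tau\sum_k\omega_k(t)f_k(t)+o(\tau).
$$

Letting $\tau\downarrow0$ proves the inequality in (10). The equality follows from (3). ∎

Define $\Phi=\sum_{h\succ k}F_{hk}(p_h-p_k)\ge0$. If $W$ is $\delta$-symmetric, then $|F_{hk}-F_{kh}|\le\delta F_{hk}$, so

$$
|\dot y-\Delta\sigma|\le\delta\Phi. \tag{12}
$$

As a first application, a small asymmetry is harmless when the densities do not change.

**Proposition 1.** If $\eta$ is constant and $W$ is $\delta$-symmetric with $\delta\le2^{-N-1}$, then $y\to\hat y$.

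*Proof.* Let $\psi(m)=\frac12-2^{-N}\#\{S\subseteq\mathcal H:\sum_{h\in S}\eta_h<m\}$. Then $|\psi|\le\frac12$, and $\psi_h-\psi_k\ge2^{-N}$ whenever $h\succ k$. Lemma 1 gives

$$
\frac d{dt}\big(|y-\hat y|+J_\psi\big)\le\sum_h\big(\operatorname{sgn}(y-\hat y)+\psi_h\big)f_h\le-\tfrac12|\Delta|\sigma-\big(2^{-N}-\tfrac32\delta\big)\Phi .
$$

Thus $|\Delta|\sigma$ and $\Phi$ are integrable, and $y$ converges by (12). A limit above $\hat y$ contradicts (6). Exchanging the actions excludes a limit below $\hat y$. ∎

### C. Three communities

With three communities, every pair contains the first or the last community in the ranking. This lets a power-law weight absorb the asymmetry at all densities.

**Theorem 2.** Let $N=3$, and let $W$ be $\delta$-symmetric with $0<\delta\le1/10$. For every flow,

$$
\limsup_{t\to\infty}|y(t)-\hat y|\le32\cdot2^{-1/\delta}.
$$

If, in addition, $\max_h\eta_h(t)\le1-17\cdot2^{-1/\delta}$ for all large $t$, then $y\to\hat y$.

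*Proof.* **Step 1: two weights.** Put

$$
L=\frac1{1-\delta},\qquad \varepsilon=\frac12\Big(\frac{L^2}2\Big)^{1/\delta},\qquad A(v)=2\Big(\frac\varepsilon v\Big)^\delta .
$$

Then $K/L=1-\delta^2$, $A(\varepsilon)=2$ and $A(1/2)=L^2$. Since $L^{2/\delta}\le0.9^{-20}<8.24$, we have $\varepsilon<4.12\cdot2^{-1/\delta}<1/8$. Also $A(4\varepsilon)=2\cdot4^{-\delta}\le2/L$.

Define

$$
\omega(m)=\begin{cases}2,&0<m<\varepsilon,\\ A(m)/L,&\varepsilon<m<1/2,\\ 2-\omega(1-m),&1/2<m<1.\end{cases}
$$

Let $\tilde\omega(m)$ equal $A(m)/L$ on $(0,\varepsilon)$ and $\omega(m)$ elsewhere. Both weights are non-negative and non-increasing, with integral one. The average of $\tilde\omega$ over $(0,v)$ is $A(v)$ for $v\le1/2$. The same holds for $\omega$ when $\varepsilon\le v\le1/2$.

Call a time *concentrated* if $\max_h\eta_h\ge1-4\varepsilon$, and *regular* otherwise. At a regular time, any two communities have total density greater than $4\varepsilon$. We claim that, for $h\succ k$,

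$$
\tilde\omega_h-K\tilde\omega_k\ge0\ \text{ at all times},\qquad \omega_h-K\omega_k\ge\delta^2\ \text{ at regular times}. \tag{13}
$$

Suppose first that $h$ is ranked first, and let $v=\eta_h$.

- If $v\ge1/2$, both weights average at least $1$ on $I_h$ and at most $2-L\le1/L$ on $I_k$. Both differences are at least $\delta^2$.
- If $v<1/2$, then $\tilde\omega_h=A(v)\ge1$ and $\tilde\omega_k\le A(v)/L$, so the first difference is at least $\delta^2$. For $v\ge\varepsilon$ the second difference equals the first.
- If $v<\varepsilon$ and the time is regular, then $\omega_h=2$ and $I_k$ ends beyond $4\varepsilon$. Hence $\omega_k\le A(4\varepsilon)\le2/L$, and the second difference is at least $2\delta^2$.

Otherwise $h$ is second and $k$ is last. Let $v=\eta_k$.

- If $v\ge1/2$, both weights average at least $L$ on $I_h$ and at most $1$ on $I_k$, and $L-K\ge\delta^2$.
- If $\varepsilon\le v<1/2$, both average $2-A(v)$ on $I_k$ and at least $2-A(v)/L$ on $I_h$. Both differences are at least $2\delta(A(v)-1)\ge2\delta(L^2-1)\ge\delta^2$.
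- If $v<\varepsilon$, both vanish on $I_k$. At a regular time $I_h$ begins before $1-4\varepsilon$, so $\omega_h\ge2-A(4\varepsilon)\ge2\delta$.

This proves (13).

**Step 2: an approximate Lyapunov function.** Let

$$
V=|y-\hat y|+J_{\omega-1}.
$$

By Lemma 1, $V\ge|y-\hat y|$. Since $\omega-1$ is odd about $1/2$, exchanging the actions leaves $V$ unchanged. It therefore suffices to verify the next four properties for $y\ge\hat y$, where $V=J_\omega$.

*(a) At regular times, $\dot V\le-\delta\big(\frac d{dt}|y-\hat y|\big)_+$.*

Indeed, (10) and (13) give $\dot V\le-\delta^2\Phi$, while (12) gives $\dot y\le\delta\Phi$.

*(b) If $y-\hat y$ does not change sign on $[t,t']$, then $V(t')\le V(t)+2\delta\varepsilon$.*

By (10) and (13), $J_{\tilde\omega}$ is non-increasing on this interval. For $v=u\varepsilon$ with $0\le u\le1$,

$$
\int_0^v(\tilde\omega-\omega)=2\varepsilon(u^{1-\delta}-u)\in[0,2\delta\varepsilon],
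$$

and the integral vanishes for $v\ge\varepsilon$. The shares lie in $[0,1]$, so summation by parts gives $0\le J_{\tilde\omega}-J_\omega\le2\delta\varepsilon$. This proves (b).

*(c) If $y-\hat y$ eventually does not change sign, then $y\to\hat y$.*

We have $\tilde\omega_h\ge\omega_h/L\ge\omega_h^2/(2L)$ and $\sum_h\omega_h\eta_hp_h=J_\omega+\hat y\ge\hat y$. By (6) and the Cauchy–Schwarz inequality, $\sum_h\tilde\omega_h\sigma_h\ge c_0\hat y^2/(6L)$. Since $J_{\tilde\omega}\ge0$, relations (10) and (13) make $|\Delta|$ integrable. As $\dot y$ is bounded, (c) follows.

*(d) At concentrated times, $V\le|y-\hat y|+4\varepsilon$.*

If $k$ is the largest community, then $J_{\omega-1}=\sum_h(\omega_h-1)\eta_h(p_h-p_k)\le1-\eta_k\le4\varepsilon$.

**Step 3: long-run behavior.** Suppose that all large times are regular. By (a), $|y-\hat y|$ has finite upward variation and so converges. By (c), its limit is zero. This proves the second assertion of the theorem.

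Now consider a closed interval, possibly unbounded, that starts at $s_0$ and on which $V\ge7\varepsilon$. Let $t_n$ be the first concentrated time at or after $s_{n-1}$, and let $s_n$ be the first zero of $y-\hat y$ after $t_n$. Continue for as long as these times exist in the interval.

By (d), $|y(t_n)-\hat y|\ge3\varepsilon$. Hence (a) and (b) give, for $n\ge1$,

$$
V(t_{n+1})\le V(s_n)-3\delta\varepsilon\le V(t_n)-\delta\varepsilon .
$$

The sequence therefore terminates. Since $V(t_1)\le V(s_0)$, properties (a) and (b) also give $V\le V(s_0)+2\delta\varepsilon$ throughout the interval.

Consequently, if $V\le7\varepsilon$ at some time, then at all later times

$$
|y-\hat y|\le V\le(7+2\delta)\varepsilon<32\cdot2^{-1/\delta}.
$$

Otherwise, take the interval to be $[0,\infty)$. Because the sequence terminates, either all large times are regular or $y-\hat y$ eventually has no zero. In both cases $y\to\hat y$. ∎

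## IV. Case Studies

We now construct seasonal flows that give the lower bounds. Call a network and flow *$\delta$-seasonal* if:

- all entries of $W$ are positive;
- $W_{12}=(1+\delta)W_{21}$, and all other pairs of entries are symmetric;
- the rates $q_{hk}(t)$ are smooth, strictly positive and periodic, with a common period.

### A. Gradual dilution

It is convenient to work first with a limiting system. Let $W^0_{12}=K$ and $W^0_{21}=W^0_{22}=1$, with all other entries zero. A *schedule* is a finite sequence of two kinds of operation. A *transfer* instantly moves a fixed fraction of one community to another, regardless of action. A *wait* runs (4) for a fixed time with matrix $W^0$ and no migration.

Communities may be empty during a schedule. Each schedule defines a continuous map on the compact set of system states.

**Lemma 2.** Let $Y^-,Y^+\subset(0,1)$ be compact intervals. Suppose that one schedule sends every state with $y\in Y^-$ to a state with $y\in\operatorname{int}Y^+$, and another does the reverse. Then there are a $\delta$-seasonal network and flow for which every solution with $y(0)\in Y^-$ visits both intervals in every period.

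*Proof.* Concatenate the schedules and take a small $\nu>0$. Replace the zero entries of $W^0$ by $\nu$. Replace each transfer of a fraction $\alpha$ by a smooth pulse of the corresponding rate, with duration $\nu$ and integral $-\ln(1-\alpha+\alpha\nu)$. Add $\nu$ to all rates and repeat periodically.

Migration alone is non-expansive in the $\ell^1$ norm, and (2) is bounded. The map produced by a pulse is therefore within $O(\nu)$ of the transfer, uniformly in the state. The maps produced by the waits converge uniformly by Grönwall's inequality. By compactness, both inclusions persist for small $\nu$. ∎

Our complete schedules begin by gathering everyone in community 3. The later densities then do not depend on the initial state, so transfers can be specified by the mass that they move. Put

$$
\hat r=r_1(\hat y)=r_2(\hat y),\qquad \theta=\max\{|a-b|,|c-d|\}/\hat r .
$$

Then $|r_i(y)/\hat r-1|\le\theta|y-\hat y|$. Adding a large constant to all payoffs makes $\theta$ as small as desired.

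**Lemma 3 (dilution).** Fix $\delta>0$ and $R>1$. There are numbers $\gamma\in(0,1)$ arbitrarily close to $R^{-1/K}$, each with a constant $C$ independent of the game and the densities, such that the following holds.

Given a game and densities $\eta_1=0$, $\eta_2=m>0$ and $\eta_3\ge(R-1)m$, some schedule moves mass $(R-1)m$ from community 3 to community 2, leaves community 1 empty, and changes $p_2$ to

$$
p_3+\gamma(p_2-p_3)+\mathrm{err},\qquad |\mathrm{err}|\le C\theta\max|y-\hat y|. \tag{14}
$$

The maximum is taken over the run. The schedule does not depend on the shares, and it does not change the shares of communities $3,\dots,N$ while they are nonempty.

*Proof.* Let $\rho=R^{1/n}$ and repeat the following $n$ times: move mass $(\rho-1)\eta_2$ from 3 to 1, wait for time $\tau/(\hat r\eta_2)$, and move all of 1 to 2.

Let $\kappa=\theta\max|y-\hat y|$. During a wait, with time rescaled by $\hat r\eta_2$, equations (3) and (5) read

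$$
p_1'=K(p_2-p_1)+O(\kappa),\qquad p_2'=(\rho-1)(p_1-p_2)+O(\kappa).
$$

The implied constants depend only on $K$ and $\rho$. Without the error terms, $(\rho-1)p_1+Kp_2$ is conserved and $p_1-p_2$ decays. Each repetition starts with $p_1=p_3$. It therefore multiplies $p_2-p_3$ by a factor that tends to $K/(K+\rho-1)$ as $\tau\to\infty$. Moreover,

$$
\Big(\frac K{K+R^{1/n}-1}\Big)^n\longrightarrow R^{-1/K}\qquad(n\to\infty).
$$

Fix $n$ and then $\tau$ large, and let $\gamma$ be the resulting total factor. The unperturbed equations and the transfers are non-expansive in the maximum norm on shares, so the errors total $O(n\tau\kappa)$. ∎

**Remark 1.** Direct mixing would give $\gamma=1/R$ and conserve the excess $\eta_2(p_2-p_3)$. Gradual dilution multiplies this excess by $R\gamma\approx R^{\delta/(1+\delta)}$, which is unbounded in $R$ for every $\delta>0$. Sustaining an oscillation in the construction below requires a gain above two, and this produces the scale $2^{-1/\delta}$.

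### B. Persistent oscillations with three communities

**Theorem 3.** Let $0<\delta\le1/10$. For every Hawk–Dove game there are a $\delta$-seasonal network and flow on three communities such that, for a nonempty open set of initial states,

$$
\liminf_{t\to\infty}y(t)<\hat y<\limsup_{t\to\infty}y(t).
$$

If a sufficiently large constant is first added to all payoffs, both gaps can be made at least $\frac18\hat y(1-\hat y)2^{-1/\delta}$. In particular, $E_3(\delta)\ge\frac1{32}2^{-1/\delta}$.

*Proof.* Take $R=2^{2+1/\delta}$. Then $R^{1-1/K}=2^{(1+2\delta)/(1+\delta)}\in(2,3)$, so Lemma 3 provides $\gamma$ with $G=R\gamma\in(2,3)$. For a parameter $M\in(0,1]$, put

$$
s=\frac{M\hat y(1-\hat y)}R,\qquad D=\big[\tfrac12s,\ (G-\tfrac34)s\big],\qquad Y^\pm=\hat y\pm D.
$$

Suppose that $y=\hat y-e$ with $e\in D$. Gather everyone in community 3, move mass $m=s/(1-\hat y)$ to community 2, and wait. During the wait, $p_3=\hat y-e$ is fixed and

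$$
\dot p_2=mp_2(1-p_2)\,\Delta\big(p_3+m(p_2-p_3)\big).
$$

Thus $p_2$ increases to $\min\{1,p_3+e/m\}$, and

$$
m(p_2-p_3)\longrightarrow B(e):=\min\{e,\ s+me\}.
$$

By Dini's theorem, this convergence is uniform on $D$.

Next, dilute by the factor $R$, which is possible because $Rm=M\hat y<1$. During the dilution, $|y-\hat y|\le e+Rm\le2M$. By (14), the final state satisfies

$$
y-\hat y=g(e)+O(s\theta M)+o(1),\qquad g(e):=GB(e)-e. \tag{15}
$$

The implied constant depends only on $\delta$ and $\hat y$. The term $o(1)$ tends to zero, uniformly on $D$, as the first wait grows.

The function $g$ is concave. It equals $(G-1)s/2$ at the left endpoint of $D$ and is at least $3s/4$ at the right endpoint. Since $B(e)\le e\le3s$ and $m\le1/R\le1/48$, we also have

$$
g(e)\le(G-1)B(e)\le(G-1)s+6ms\le(G-\tfrac78)s .
$$

Hence $g$ maps $D$ into its interior, with a margin of at least $s\min\{(G-2)/2,\,1/8\}$.

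Suppose that $\theta M$ is small enough, depending only on $\delta$ and $\hat y$, and that the first wait is long enough. Then (15) shows that the schedule sends $Y^-$ into $\operatorname{int}Y^+$. Exchanging the actions gives a schedule, with $m=s/\hat y$, that sends $Y^+$ into $\operatorname{int}Y^-$. Lemma 2 yields oscillations with both gaps at least $s/2$.

For a given game, make $\theta M$ small by choosing $M$ small. After adding a large constant to the payoffs we may instead take $M=1$, and then $s/2=\frac18\hat y(1-\hat y)2^{-1/\delta}$. The last claim follows by taking $\hat y=1/2$. ∎

### C. Population-wide oscillations with four communities

A fourth community can store a small minority and release it in portions. Each portion is amplified by dilution, and together they convert almost everyone.

**Theorem 4.** Let $N\ge4$, $\delta>0$ and $\zeta>0$. Take any Hawk–Dove game and add a sufficiently large constant to all payoffs. Then there are a $\delta$-seasonal network and flow on $N$ communities such that, for a nonempty open set of initial states,

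$$
\liminf_{t\to\infty}y(t)\le\zeta,\qquad \limsup_{t\to\infty}y(t)\ge1-\zeta .
$$

In particular, $E_N(\delta)=1$.

*Proof.* We may assume that $2\zeta<\min\{\hat y,1-\hat y\}$. For large $R$, choose $\gamma\ge\frac12R^{-1/K}$ in Lemma 3 and let $j=\lfloor\zeta R\rfloor$. Since $K>1$, we have $j\gamma\to\infty$ as $R\to\infty$. Fix $R$ so large that

$$
\xi:=(1-\gamma)^j<\zeta .
$$

Put $\mu=1-(1-1/R)^j\le\zeta$, $Y^-=[\xi/2,\zeta]$ and $Y^+=[1-\zeta,1-\xi/2]$. Use the following schedule, in which communities $5,\dots,N$ stay empty after the first step.

1. Gather everyone in community 3.
2. Move mass $\mu$ to community 2, wait, and move all of it to community 4.
3. Repeat $j$ times: move mass $\eta_3/(R-1)$ from 4 to 2, dilute it by the factor $R$ using all of community 3, and move all of 2 to 3.

Each repetition multiplies $\eta_3$ by $R/(R-1)$. By the choice of $\mu$, community 4 is exhausted exactly in the last repetition.

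Let $y_0$ be the initial population state. During the wait in step 2, $|y-y_0|\le\mu\le\zeta$, so $\Delta$ is bounded away from zero if $y_0\in Y^-\cup Y^+$. As this wait grows, the share $p_4$ stored in community 4 therefore tends to $1$ uniformly on $Y^-$, and to $0$ uniformly on $Y^+$.

By (14), each repetition in step 3 multiplies $p_3-p_4$ by $1-\gamma$, up to an error of at most $C\theta$. The final population state thus satisfies

$$
\big|y-p_4-\xi(y_0-p_4)\big|\le jC\theta .
$$

For $y_0\in Y^-$, setting $p_4=1$ and omitting the error gives

$$
1-y=\xi(1-y_0)\in[\xi(1-\zeta),\xi]\subset(\xi/2,\zeta).
$$

For $y_0\in Y^+$ and $p_4=0$, the same inclusion holds for $y=\xi y_0$.

Now add a constant to the payoffs so that $jC\theta$ is small enough, and then take the wait in step 2 long enough. The schedule sends each of $Y^-$ and $Y^+$ into the interior of the other, and Lemma 2 applies.

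Finally, $\limsup|y-\hat y|\ge1-\zeta-\hat y$. Letting $\hat y$ and $\zeta$ tend to zero gives $E_N(\delta)=1$. ∎

**Remark 2.** Weak selection cannot be omitted from Theorem 4. By (3), $\dot y=r_1\sigma-r_2\sigma'$, where $\sigma'$ is $\sigma$ with $W$ transposed. Since $\sigma/K\le\sigma'\le K\sigma$, every level that $y$ crosses in both directions satisfies $1/K\le r_1/r_2\le K$.

## V. Conclusion

For Hawk–Dove games, the symmetry hypothesis in the folk theorem of [1] is unnecessary with two communities. With three, no uniform relaxation of it preserves convergence under all flows, but the worst error is only $\Theta(2^{-1/\delta})$ as $\delta\to0$. With four or more, approximate symmetry gives no nontrivial error bound that is uniform over games and flows. By Proposition 1, this sensitivity to arbitrarily small asymmetry is caused by the changing densities.

Our examples use exogenous seasonal rates. It remains open whether the crowding feedback of [1, Example 2] can generate similar oscillations. We have also not determined the exact order of the three-community error for a fixed game, without an added constant.
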